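# A Growth Criterion for Premonotonicity and Counterexamples to a Conjecture of Iusem and Sosa

Claude

*Autonomous unpublished manuscript*

We prove that an operator on $\mathbb R^n$ which has open domain, or is locally bounded at each point of its domain, is premonotone if and only if it satisfies an explicit growth condition. We also strengthen the theorem of Alizadeh, Iusem and Sosa on operators which are monotone outside a bounded set, showing that $\sigma$ can be taken constant. We then disprove, in every dimension $n\ge2$, the conjecture that each maximal premonotone operator contains a maximal monotone one. Our first counterexample has full domain and closed graph, and contains no monotone operator whose domain has positive measure. Two others have bounded $\sigma$ and are far from every monotone operator with full domain. For $n=1$ the conjecture holds for operators with full domain and closed graph, and closedness cannot be omitted.

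**Keywords:** Premonotone operators, maximal monotone operators, monotone selections.

**2020 Mathematics Subject Classification:** 47H05, 47H04, 49J53.

## 1. Introduction

A point-to-set operator $T:\mathbb R^n\to\mathcal P(\mathbb R^n)$, which we identify with its graph, is *monotone* if $\langle u-v,x-y\rangle\ge0$ for all $(x,u),(y,v)\in T$. If it has no proper monotone extension, it is *maximal monotone*, and then $I+\lambda T$ is onto for every $\lambda>0$ by Minty's Theorem [10].

Iusem, Kassay and Sosa [6] obtained a surjectivity theorem of this kind for a larger class. For a function $\sigma:\mathbb R^n\to\mathbb R_+$, call $T$ *$\sigma$-premonotone* if

$$\langle u-v,x-y\rangle\ge-\sigma(y)\|x-y\|\qquad\text{for all }(x,u),(y,v)\in T,\tag{1}$$

and *premonotone* if this holds for some $\sigma$. By symmetry, $\sigma(y)$ may be replaced in (1) by $\min\{\sigma(x),\sigma(y)\}$. For constant $\sigma$ this is, up to normalization, the $\varepsilon$-monotonicity of [8]. Local boundedness of premonotone operators is studied in [6] and [2], and a further generalization in [1].

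The least $\sigma$ satisfying (1) is denoted by $\sigma_T$. A premonotone operator $T$ is *maximal premonotone* if it has no proper premonotone extension $T'$ with $\sigma_{T'}=\sigma_T$. Its *premonotone hull* is given by

$$T^h(x)=\big\{u:\langle u-v,y-x\rangle\le\min\{\sigma_T(x),\sigma_T(y)\}\|x-y\|\ \ \forall (y,v)\in T\big\}.$$

We start from two results of Alizadeh, Iusem and Sosa [3]. The first, [3, Theorem 2.2], concerns an operator $T$ with convex domain which is bounded on bounded sets and monotone outside a bounded set $B$. It states that $T$ is $\sigma$-premonotone with

$$\sigma(y)=\alpha+\sup_{v\in T(y)}\|v\|,\tag{2}$$

where $\alpha$ bounds the values of $T$ on a uniform neighborhood of $B$. The second, [3, Proposition 5.1], is the case $n=1$ of the following conjecture from [7].

**Conjecture.** *Every maximal premonotone operator contains a maximal monotone operator.*

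A second form of the conjecture asserts the same for the hull of any premonotone operator. To our knowledge, both forms have remained open for $n\ge2$. All our counterexamples satisfy $T^h=T$, so they refute both.

In Section 2 we replace the sufficient condition of [3, Theorem 2.2] by a necessary and sufficient one, valid when the domain is open or the operator is locally bounded on its domain. We also show that, under weaker hypotheses than those of [3], the possibly unbounded function (2) can be replaced by a constant. Section 3 collects facts on maximal extensions.

In Section 4 we disprove the conjecture for every $n\ge2$, by an operator for which it fails even locally, on every open set. In Section 5 we show that for $n\ge 2$ it also fails among the operators covered by [3, Theorem 2.2], and among those with constant $\sigma_T$, and that it cannot be rescued by allowing a bounded error. In Section 6 we return to $n=1$, where [3, Proposition 5.1] turns out to need an additional hypothesis, such as closedness of the graph.

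All operators have nonempty graph, and *full domain* means $\operatorname{dom}T=\mathbb R^n$. We write $\mathbb B$ for the closed unit ball, $e_1,\dots,e_n$ for the canonical basis, and $\operatorname{dist}(C,D)=\inf\{\|c-d\|:c\in C,\ d\in D\}$.

## 2. A criterion for premonotonicity

For an operator $T$, define

$$\psi_T(y)=\sup_{(x,u)\in T}\frac{\langle u,y-x\rangle}{1+\|x\|}.$$

This function comes from the work of Coodey and Simons on monotone operators (see [4], [11]). It is convex, being a supremum of affine functions, and it is nonnegative on $\operatorname{dom}T$.

**Theorem 2.1.** *Assume that $\operatorname{dom}T$ is open, or that $T$ is bounded on some neighborhood of each point of $\operatorname{dom}T$. Then $T$ is premonotone if and only if $\psi_T$ is finite on $\operatorname{dom}T$.*

*In particular, an operator with full domain is premonotone if and only if for each $R>0$ there exists $C_R\ge0$ such that*

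$$R\|u\|\le\langle u,x\rangle+C_R(1+\|x\|)\qquad\text{for all }(x,u)\in T.\tag{3}$$

*Such an operator is bounded on bounded sets.*

**Proof.** Let $T$ be $\sigma$-premonotone and take $(y,v)\in T$. By (1), for all $(x,u)\in T$,

$$\langle u,y-x\rangle\le(\|v\|+\sigma(y))\|x-y\|\le(\|v\|+\sigma(y))(1+\|y\|)(1+\|x\|).$$

Hence $\psi_T(y)<\infty$.

Conversely, let $\psi_T$ be finite on $\operatorname{dom}T$, and fix $y\in\operatorname{dom}T$. We claim that there exist $r,m>0$ such that $\|u\|\le m$ whenever $(x,u)\in T$ and $\|x-y\|\le r$. This needs proof only when the domain is open. In that case the convex function $\psi_T$ is bounded above by some $C\ge0$ on a ball $y+2r\mathbb B$. If $\|x-y\|\le r$ and $0\ne u\in T(x)$, evaluating $\psi_T$ at $x+ru/\|u\|$ gives $r\|u\|\le C(1+\|y\|+r)$, which proves the claim.

If $\|x-y\|>r$, then $1+\|x\|\le K\|x-y\|$, with $K=1+(1+\|y\|)/r$. Treating the cases $\|x-y\|\le r$ and $\|x-y\|>r$ separately, we get

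$$\langle u-v,y-x\rangle\le\big(m+\max\{m,K\psi_T(y)\}\big)\|x-y\|$$

for all $(x,u)\in T$ and $v\in T(y)$. So $T$ is premonotone.

Finally, a convex function is finite on $\mathbb R^n$ if and only if it is bounded above on every ball, and

$$\sup_{\|y\|\le R}\psi_T(y)=\sup_{(x,u)\in T}\frac{R\|u\|-\langle u,x\rangle}{1+\|x\|}.$$

This gives the criterion (3). For $\|x\|\le R-1$, (3) yields $\|u\|\le RC_R$. $\square$

Unlike (1), condition (3) does not compare different points of the graph. This has strong consequences for the stability of the class.

**Corollary 2.2.** *Let $T_1,T_2$ be premonotone with full domain, and let $K>0$. Suppose that, for every $(x,u)\in S$,*

$$u=\alpha_1u^1+\alpha_2u^2+w\quad\text{with some } u^i\in T_i(x),\ \alpha_i\in[0,K],\ \|w\|\le K.$$

*Then $S$ is premonotone. In particular, $T_1\cup T_2$ is premonotone.*

**Proof.** We may enlarge $S$ to the set of all such pairs, which has full domain. The function $u\mapsto R\|u\|-\langle u,x\rangle$ is sublinear, and its value at $w$ is at most $K(R+\|x\|)$. Hence (3) passes from $T_1$ and $T_2$ to $S$. $\square$

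Thus a premonotone operator with full domain may be replaced by any other one on an arbitrary set. In [3, Corollary 2.3] the alteration is confined to a bounded set. The next corollary is an $n$-dimensional counterpart of [3, Corollary 2.8].

**Corollary 2.3.** *Let $P:\mathbb R^n\to\mathbb R^n$ be a polynomial map of degree $m$ whose homogeneous part $P_m$ of top degree satisfies $\langle P_m(x),x\rangle>0$ for all $x\ne0$. Then $P$ is premonotone.*

**Proof.** There exist $c,C>0$ such that $\langle P(x),x\rangle\ge c\|x\|^{m+1}$ and $\|P(x)\|\le C\|x\|^m$ for large $\|x\|$. So (3) holds. $\square$

For instance, the gradient of $x_1^4-x_1^2x_2^2+x_2^4$ is premonotone on $\mathbb R^2$. It is not monotone outside any bounded set, because the Hessian at $(t,0)$ has the diagonal entry $-2t^2$.

We turn to the size of $\sigma$. For a nonempty set $B\subset\mathbb R^n$ and $r>0$, let $B^r=\{x:\operatorname{dist}(\{x\},B)\le r\}$.

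**Theorem 2.4.** *Let $T$ have convex domain, let $B$ be a nonempty set, bounded or not, and let $r>0$. Assume that every point of $\operatorname{dom}T\setminus\operatorname{cl}B$ has a neighborhood on which $T$ is monotone.*

(i) *If the restriction of $T$ to $B^r$ is $c$-premonotone for a constant $c\ge 0$, then so is $T$.*

(ii) *If $T(B^r)$ is nonempty and bounded, and $\alpha=\sup_{u\in T(B^r)}\|u\|$, then $T$ is premonotone and, for $y\in\operatorname{dom}T$,*

$$\sigma_T(y)\le\min\Big\{\operatorname{diam}T(B^r),\ \alpha+\sup_{v\in T(y)}\|v\|\Big\}.$$

**Proof.** As in [3], we insert intermediate points on a segment. Take $(x,u),(y,v)\in T$ with $d=x-y\ne0$, and put $z(t)=y+td$ for $t\in[0,1]$. If $s<t$ and $z([s,t])$ misses $\operatorname{cl}B$, then

$$\langle w'-w,d\rangle\ge0\qquad\text{for all }w\in T(z(s)),\ w'\in T(z(t)).\tag{4}$$

This is the usual passage from local to global monotonicity (cf. [9]). By compactness, $[s,t]$ can be subdivided so that consecutive points lie in a common set on which $T$ is monotone. One chooses a value of $T$ at each intermediate point and adds the resulting inequalities.

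If $z([0,1])$ misses $\operatorname{cl}B$, then $\langle u-v,d\rangle\ge0$ by (4). Otherwise the compact set $\{t\in[0,1]:z(t)\in B^r\}$ contains a nondegenerate interval. Let $t_0<t_1$ be its least and greatest elements. Choose $v'\in T(z(t_0))$ and $u'\in T(z(t_1))$, with $v'=v$ if $t_0=0$ and $u'=u$ if $t_1=1$.

If $t_0>0$, then $z([0,t_0])$ stays at distance at least $r$ from $B$. The same holds for $z([t_1,1])$ if $t_1<1$. So (4) gives

$$\langle u-v,d\rangle\ge\langle u'-v,d\rangle\ge\langle u'-v',d\rangle.$$

In case (i) the last term is at least $-c\|d\|$, since $z(t_1)-z(t_0)$ is a positive multiple of $d$. In case (ii) it is at least $-\operatorname{diam}T(B^r)\|d\|$, while the middle term is at least $-(\alpha+\|v\|)\|d\|$. $\square$

Item (ii) contains [3, Theorem 2.2]. Item (i) identifies the best constant: it is the same for $T$ as for its restriction to $B^r$.

## 3. Maximal premonotone extensions

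Fix $\sigma:\mathbb R^n\to\mathbb R_+$. By Zorn's Lemma, every $\sigma$-premonotone operator has a *maximal $\sigma$-premonotone* extension, that is, one which is maximal for inclusion among $\sigma$-premonotone operators. Since $T\subset T'$ implies $\sigma_T\le\sigma_{T'}$, an operator $T$ is maximal premonotone exactly when it is maximal $\sigma_T$-premonotone.

Item (iii) below adapts the extension theorem of Debrunner and Flor [5].

**Lemma 3.1.** *Let $T$ be a maximal $\sigma$-premonotone extension of $A$.*

(i) *$T$ is maximal premonotone, has convex values, and satisfies $\sigma_T\le\sigma$ and $T^h=T$.*

(ii) *If $\sigma$ is upper semicontinuous, then $T$ has closed graph.*

(iii) *If $x\in\operatorname{int}\operatorname{co}\operatorname{dom}A$ and $\sigma(x)=\sup\sigma$, then $T(x)\neq\emptyset$.*

(iv) *If $v\in A(y)$ for all $y$ near $x$, then $T(x)\subset v+\sigma(x)\mathbb B$.*

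**Proof.** By maximality,

$$T(x)=\big\{u:\langle u-v,y-x\rangle\le\min\{\sigma(x),\sigma(y)\}\|x-y\|\ \ \forall(y,v)\in T\big\}.\tag{5}$$

Items (i) and (ii) follow from (5) and the inequality $\sigma_T\le\sigma$. For (iv), take $u\in T(x)$ and apply (5) with $y=x+t(u-v)$ and small $t>0$.

In the setting of (iii), $T(x)$ is the intersection of the closed sets

$$H(y,v)=\{u:\langle u-v,x-y\rangle\ge-\sigma(y)\|x-y\|\},\qquad (y,v)\in T.$$

Consider finitely many pairs $(y^i,v^i)\in T$ and weights $\lambda_i\ge0$ with sum $1$. For $\bar v=\sum_i\lambda_iv^i$ we have

$$\sum_i\lambda_i\langle\bar v-v^i,x-y^i\rangle=\frac12\sum_{i,j}\lambda_i\lambda_j\langle v^i-v^j,y^i-y^j\rangle\ge-\sum_i\lambda_i\sigma(y^i)\|x-y^i\|,$$

because

$$\min\{\sigma(y^i),\sigma(y^j)\}\|y^i-y^j\|\le\sigma(y^i)\|x-y^i\|+\sigma(y^j)\|x-y^j\|.$$

By the minimax theorem, some point of $\operatorname{co}\{v^i\}$ belongs to every $H(y^i,v^i)$. The $y^i$ can be chosen so that $x\in\operatorname{int}\operatorname{co}\{y^i\}$, and then $\bigcap_i H(y^i,v^i)$ is compact. The finite intersection property now gives $T(x)\ne\emptyset$. $\square$

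**Lemma 3.2.** *If a maximal monotone operator $M$ is contained in a premonotone operator with full domain, then $M$ has full domain.*

**Proof.** Fix $x\in\mathbb R^n$ and $(y,v)\in M$. Minty's Theorem provides $(x^k,u^k)\in M$ with $x^k+u^k/k=x$. Monotonicity gives $\langle x-x^k-v/k,x^k-y\rangle\ge0$, whence $\|x^k-y\|\le\|x-y\|+\|v\|$. By Theorem 2.1, $\{u^k\}$ is bounded. So $x^k\to x$, and any cluster point of $\{u^k\}$ lies in $M(x)$, because $M$ has closed graph. $\square$

## 4. A counterexample to the conjecture on maximal premonotone operators

Adding a sparse sequence of distant points to the graph of a smooth map can use up all the slack in (1). A maximal extension is then unable to add any value at the remaining points.

**Theorem 4.1.** *Let $n\ge2$. Let $F:\mathbb R^n\to\mathbb R^n$ be a bounded map of class $C^2$, with bounded second derivative, such that*

$$\langle DF(p)d,d\rangle=0\qquad\text{whenever }\langle p,d\rangle=0.\tag{6}$$

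*Then there exist a maximal premonotone operator $T$, with full domain and closed graph, and a set $Y=\{y^k:k\ge1\}$ with $\|y^k\|\to\infty$, such that $T(x)=\{F(x)\}$ for all $x\notin Y$.*

**Proof.** Multiplication by a positive constant preserves both the hypotheses and the conclusion. So we assume that, for all $x$ and $p$,

$$\|F(x)\|\le1,\qquad \|F(x)-F(p)-DF(p)(x-p)\|\le\tfrac12\|x-p\|^2.$$

Put $s(x)=2+\|x\|^2$ and $P=\{(p,d):\|d\|=1,\ \langle p,d\rangle=0\}$. For $(p,d)\in P$ define

$$\beta=s(p)-\langle F(p),d\rangle\ge1,\qquad w=2p-DF(p)^{\top}d,\qquad \ell_{p,d}(x)=\beta+\langle w,x-p\rangle.$$

Then $\langle w,d\rangle=0$ by (6). Moreover $\ell_{p,d}$ is the affine function tangent to $s-\langle F,d\rangle$ at $p$, and

$$\tfrac12\|x-p\|^2\le s(x)-\langle F(x),d\rangle-\ell_{p,d}(x)\le\tfrac32\|x-p\|^2\qquad\text{for all }x.\tag{7}$$

*Step 1: one distant point.* Fix $(p,d)\in P$ and $\eta\in(0,1]$. For $R>0$ let

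$$y=p+Rd,\qquad v=Rw-(\beta-\eta)d,\qquad \nu(x)=\frac{y-x}{\|y-x\|}\quad(x\ne y).$$

We claim that, for all sufficiently large $R$,

$$\langle F(x)-v,\nu(x)\rangle\le s(x)\qquad\text{for all }x\ne y.\tag{8}$$

Write $z=x-p$. Since $\langle w,d\rangle=0$,

$$-\langle v,\nu(x)\rangle=(\beta-\eta)\langle d,\nu(x)\rangle+\frac{R}{\|Rd-z\|}\langle w,z\rangle.$$

Suppose first that $\|z\|\le R/2$. Then $\big|R/\|Rd-z\|-1\big|\le2\|z\|/R$, and

$$\|\nu(x)-d\|\le\frac{2\|z\|}R,\qquad \big|\langle v,\nu(x)\rangle+\ell_{p,d}(x)-\eta\big|\le\frac{2\|z\|}{R}\big(\beta+\|w\|\|z\|\big).\tag{9}$$

Combining (9) with the left inequality in (7), we obtain

$$\langle F(x)-v,\nu(x)\rangle\le s(x)-\eta-\tfrac12\|z\|^2+\frac{2\|z\|}{R}\big(1+\beta+\|w\|\|z\|\big).$$

The quotient of $\|z\|(1+\beta+\|w\|\|z\|)$ by $\eta+\frac12\|z\|^2$ is bounded on $\mathbb R^n$. So the right hand side is at most $s(x)$ once $R$ exceeds a bound independent of $x$.

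Suppose now that $\|z\|>R/2$. For large $R$, again independently of $x$,

$$\langle F(x)-v,\nu(x)\rangle\le1+\beta+R\|w\|\le(R/2-\|p\|)^2\le s(x).$$

This proves (8).

*Step 2: the operator.* Take a sequence $(p^k,d^k)$ in $P$ having every point of $P$ as a cluster point. Apply Step 1 to $(p^k,d^k)$ with $\eta=1/k$, obtaining $y^k$, $v^k$ and $\nu_k$. We choose $R$ so large that (8) holds, that $\|y^k\|$ exceeds $k$ and all the previous norms $\|y^j\|$, and that

$$\|\nu_k(x)-d^k\|\le\frac1k,\qquad\big|\langle v^k,\nu_k(x)\rangle+\ell_{p^k,d^k}(x)\big|\le\frac2k\qquad\text{for }\|x\|\le k.\tag{10}$$

The last requirement can be met by (9).

Let $A$ be the union of the graph of $F$ and the pairs $(y^k,v^k)$. Define

$$\sigma(x)=s(x)\quad(x\notin Y),\qquad\sigma(y^k)=s(y^k)+\|v^k-F(y^k)\|.$$

For all $x\in\mathbb R^n$ and $(y,v)\in A$ we have

$$\langle F(x)-v,y-x\rangle\le s(x)\|y-x\|.$$

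This follows from (8) for the added pairs, and from $\|F(x)-F(y)\|\le2\le s(x)$ for the others. When $x=y^k$, replacing $F(x)$ by $v^k$ increases the left hand side by at most $\|v^k-F(y^k)\|\|y-x\|$. Therefore $A$ is $\sigma$-premonotone.

Let $T$ be a maximal $\sigma$-premonotone extension of $A$. It has full domain, since it contains $F$. As $Y$ is closed and discrete, $\sigma$ is upper semicontinuous. By Lemma 3.1, $T$ is maximal premonotone and has closed graph.

*Step 3: the values of $T$.* Take $x\notin Y$ and $u\in T(x)$. Then $\langle u-v^k,\nu_k(x)\rangle\le s(x)$. By (10), for $k\ge\|x\|$,

$$\langle u,d^k\rangle+\ell_{p^k,d^k}(x)\le s(x)+\frac{2+\|u\|}{k}.$$

Since $\ell_{p,d}(x)$ is continuous in $(p,d)$, passing to subsequences gives $\langle u,d\rangle+\ell_{p,d}(x)\le s(x)$ for every $(p,d)\in P$.

Given a unit vector $d$, choose $p=x-\langle x,d\rangle d$. The right inequality in (7) yields

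$$\langle u-F(x),d\rangle\le\tfrac32\langle x,d\rangle^2\qquad\text{for all }\|d\|=1.\tag{11}$$

Using (11) for all unit vectors $d$ orthogonal to $x$, we get $u-F(x)=\lambda x$ for some $\lambda\in\mathbb R$. If $x=0$, we are done. If $x\ne0$, then, since $n\ge2$, the number $\langle x,d\rangle$ takes arbitrarily small values of either sign as $d$ runs over the unit sphere. So (11) forces $\lambda=0$. Hence $u=F(x)$. $\square$

**Corollary 4.2.** *For every $n\ge2$ there exists a maximal premonotone operator $T$ on $\mathbb R^n$, with full domain and closed graph, such that the closure of the domain of every monotone operator contained in $T$ has Lebesgue measure zero. In particular, $T=T^h$ contains no maximal monotone operator.*

**Proof.** Let $Jx=-x_2e_1+x_1e_2$ and $F(x)=e^{-\|x\|^2}Jx$. Since $J$ is skew-symmetric,

$$\langle DF(x)d,d\rangle=-2e^{-\|x\|^2}\langle x,d\rangle\langle Jx,d\rangle.\tag{12}$$

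So Theorem 4.1 applies, and gives $T$ and $Y$.

Let $M\subset T$ be monotone, and let $E$ be the closure of $\operatorname{dom}M\setminus Y$. By continuity, $F$ is monotone on $E$. Suppose that $E$ has positive measure. Then it has a point $x$ of Lebesgue density one with $Jx\ne0$. The expression (12) is negative for $d=x+Jx$, so for small $c>0$ the open cone

$$C=\{d:\langle DF(x)d,d\rangle<-c\|d\|^2\}$$

is nonempty. By density, $x+d\in E$ for arbitrarily small $d\in C$. For such $d$ we get $\langle F(x+d)-F(x),d\rangle<0$, a contradiction.

Thus $E\cup Y$ is a closed null set containing $\operatorname{dom}M$. The last assertion follows from Lemmas 3.1(i) and 3.2. $\square$

## 5. Counterexamples with bounded $\sigma$

The function $\sigma$ used in Section 4 is unbounded. We now show that the conjecture also fails for small or constant $\sigma$, for a different reason. A jump across a slightly corrugated hypersurface violates monotonicity only slightly, but the corrections needed to restore monotonicity accumulate along the hypersurface.

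**Lemma 5.1.** *Let $n\ge2$, $\varepsilon,L>0$ and $0<\theta<1$. Let $m\ge1$ be an integer and $U$ an open ball. There exist an $\varepsilon$-premonotone map $Z:\mathbb R^n\to\{Le_2,-Le_2\}$ and distinct points $z^0,\dots,z^m\in U$, near each of which $Z$ is constant, with the following property. If $r,\delta\ge0$ and vectors $w^0,\dots,w^m$ satisfy*

$$\|w^k-Z(z^k)\|\le r\quad(0\le k\le m),$$

$$\langle w^{k+1}-w^k,z^{k+1}-z^k\rangle\ge-\delta\|z^{k+1}-z^k\|\quad(0\le k<m),$$

*then*

$$\frac{2r}{m}\ge\theta\varepsilon\Big(1-\frac rL\Big)-\delta\Big(1+\frac{\varepsilon}{2L}\Big).\tag{13}$$

**Proof.** All the other conditions are invariant under translations and dilations of the variable, so we may disregard $U$. Put $h=\varepsilon/(2L)$ and $\gamma(t)=h\min_{j\in\mathbb Z}|t-2j|$. Let $Z(x)=Le_2$ if $x_2>\gamma(x_1)$, and $Z(x)=-Le_2$ otherwise. If $Z(x)=Le_2$ and $Z(y)=-Le_2$, then

$$\langle Z(x)-Z(y),x-y\rangle=2L(x_2-y_2)\ge2L\big(\gamma(x_1)-\gamma(y_1)\big)\ge-\varepsilon\|x-y\|.$$

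So $Z$ is $\varepsilon$-premonotone.

Define $z^k=ke_1+\frac h2\big(1-(-1)^k\theta\big)e_2$. Since $\gamma(k)$ equals $0$ for even $k$ and $h$ for odd $k$, the map $Z$ equals $(-1)^kLe_2$ near $z^k$. Also $z^{k+1}-z^k=e_1+(-1)^k\theta he_2$, which has norm at most $1+h$. Writing $g^k=w^k-Z(z^k)$, we obtain

$$-\delta(1+h)\le\langle w^{k+1}-w^k,z^{k+1}-z^k\rangle\le-2L\theta h+2r\theta h+\langle g^{k+1}-g^k,e_1\rangle.$$

Add these inequalities for $0\le k<m$. The last terms add up to $\langle g^m-g^0,e_1\rangle\le2r$, and (13) follows. $\square$

The first application is to operators which are monotone outside a bounded set.

**Theorem 5.2.** *Let $n\ge2$ and $0<\varepsilon<1$. There exists a maximal premonotone operator $T$, with full domain and closed graph, such that:*

(i) *$\sigma_T\le\varepsilon$, the range of $T$ lies in $\mathbb B$, and $T(x)=\{x/\|x\|\}$ for $\|x\|>1$;*

(ii) *for every monotone operator $M$ with $\mathbb B\subset\operatorname{dom}M$, there exists $x\in\mathbb B$ with $\operatorname{dist}(M(x),T(x))\ge1-\varepsilon$.*

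*In particular, $T$ contains no maximal monotone operator.*

**Proof.** Put $\kappa=\varepsilon/4$. Apply Lemma 5.1 with $\kappa$ in place of $\varepsilon$, with $L=1-\kappa$, $\theta=1/2$ and $m\ge2/\kappa^2$, and with $U$ the open ball of radius $\kappa/2$ centered at $0$.

Define $A(x)=Z(x)$ for $x\in U$, and $A(y)=y/\|y\|$ for $\|y\|>1$. For such $x$ and $y$,

$$\langle A(y)-A(x),y-x\rangle\ge\|y\|-\|x\|-L(\|y\|+\|x\|)\ge\kappa\|y\|-2\|x\|\ge0.$$

Also, $A$ is monotone outside $\mathbb B$. So $A$ is $\sigma$-premonotone, where $\sigma$ equals $\kappa$ on $\mathbb B$ and $0$ elsewhere. Let $T$ be a maximal $\sigma$-premonotone extension of $A$. By Lemma 3.1(i)–(iii), $T$ is maximal premonotone, has closed graph and full domain, and satisfies $\sigma_T\le\kappa$.

Take $(x,u)\in T$ and a unit vector $d$. If $t>0$ and $y=x+td\notin\mathbb B$, then $\sigma(y)=0$, so $\langle u,d\rangle\le\langle y/\|y\|,d\rangle$. Letting $t\to\infty$ shows that $\|u\|\le1$. If $\|x\|>1$, letting $t\to0$ shows that $u=x/\|x\|$. This proves (i).

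Suppose that (ii) fails for some $M$. By Lemma 3.1(iv), $T(z^k)\subset Z(z^k)+\kappa\mathbb B$. Hence there exist $w^k\in M(z^k)$ with $\|w^k-Z(z^k)\|\le r:=1-3\kappa$. Now (13), with $\delta=0$, gives

$$\frac{2r}m\ge\frac{\kappa^2}{1-\kappa}>\frac2m,$$

which is impossible because $r<1$. The last assertion follows from (ii) and Lemma 3.2. $\square$

The bound in (ii) is asymptotically optimal, since all the values of $T$ lie within distance $1$ of the zero operator. For unbounded operators, no error bound is possible, even when $\sigma_T$ is constant.

**Theorem 5.3.** *Let $n\ge2$, and let $\rho:\mathbb R^n\to\mathbb R_+$ be bounded on bounded sets. There exists a maximal premonotone operator $T$, with full domain, closed graph and $\sigma_T\equiv1$, which has the following property. If $M$ has full domain and is monotone, or merely $\delta$-premonotone for a constant $\delta<1$, then the set*

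$$\{x:\operatorname{dist}(M(x),T(x))>\rho(x)\}$$

*is unbounded. In particular, $T$ contains no maximal monotone operator.*

**Proof.** Let $d^j$, $j\ge2$, run periodically through $\pm e_1,\dots,\pm e_n$. Let $U_j$ be the open ball of radius $1/4$ centered at $jd^j$, and choose an integer $r_j\ge2+\sup_{U_j}\rho$. Lemma 5.1, with $\varepsilon=1$, $L=m=jr_j$, $\theta=1-1/j$ and $U=U_j$, provides a map $Z_j$.

Define $A(x)=Z_j(x)+t_jd^j$ for $x\in U_j$, with numbers $t_j$ chosen recursively as follows. If $x\in U_j$ and $y\in U_i$ with $i<j$, then $\langle d^j,x-y\rangle\ge1/2$. For fixed $j$, the vectors $x-y$, $Z_j(x)$ and $A(y)$ range over bounded sets. So we can take $t_j$ so large that $\langle A(x)-A(y),x-y\rangle\ge0$ for all such $x$ and $y$.

The operator $A$ is $1$-premonotone, and $\operatorname{co}\operatorname{dom}A=\mathbb R^n$. Let $T$ be a maximal $1$-premonotone extension of $A$. By Lemma 3.1, $T$ is maximal premonotone, with full domain and closed graph. Formula (5) gives

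$$T(x)+(1-\sigma_T(x))\mathbb B\subset T(x).$$

Since $T(x)$ is nonempty and bounded by Theorem 2.1, it follows that $\sigma_T(x)=1$.

Let $M$ be as in the statement, and suppose that $\operatorname{dist}(M(x),T(x))\le\rho(x)$ throughout $U_j$. By Lemma 3.1(iv), at the points $z^k$ associated with $Z_j$ there exist $w^k\in M(z^k)$ with $\|w^k-t_jd^j-Z_j(z^k)\|\le r_j$. Applying (13) to the vectors $w^k-t_jd^j$, we get

$$\frac2j\ge\Big(1-\frac1j\Big)^2-\delta\Big(1+\frac1{2jr_j}\Big).$$

As $\delta<1$, this is false for all large $j$. So the set in the statement meets all but finitely many $U_j$. The last assertion follows from Lemma 3.2. $\square$

We close this section by showing that, on finite sets, Lemma 5.1 describes the worst possible behavior.

**Proposition 5.4.** *Let $T$ be $\varepsilon$-premonotone, with a domain consisting of $N\ge2$ points. There exists $G:\operatorname{dom}T\to\mathbb R^n$ such that $T+G$ is monotone and $\|G(x)\|\le(N-1)\varepsilon/2$ for all $x\in\operatorname{dom}T$. For $n\ge2$ this constant cannot be lowered.*

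**Proof.** Let $g(z)=z/\|z\|$ for $z\neq0$, and $g(0)=0$. The map $g$ is monotone, being a selection of the subdifferential of the norm. Put

$$G(x)=\frac\varepsilon2\sum_{y\in\operatorname{dom}T}g(x-y),$$

so that $\|G(x)\|\le(N-1)\varepsilon/2$ on $\operatorname{dom}T$. For $x,x'\in\operatorname{dom}T$, every $y$ makes a nonnegative contribution to $\langle G(x)-G(x'),x-x'\rangle$. Each of $y=x$ and $y=x'$ contributes $\frac\varepsilon2\|x-x'\|$. So $T+G$ is monotone.

For optimality, restrict the map $Z$ of Lemma 5.1 to $\{z^0,\dots,z^m\}$, with $m=N-1$. Any constant $r$ valid for all $T$ satisfies (13) with $\delta=0$. Letting $L\to\infty$ and $\theta\to1$ gives $r\ge(N-1)\varepsilon/2$. $\square$

## 6. The one-dimensional case

The first part of the next result, and the averaging idea in its proof, are due to Alizadeh, Iusem and Sosa [3]. We include a short proof for completeness.

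**Proposition 6.1.** *Let $T:\mathbb R\to\mathcal P(\mathbb R)$ be maximal premonotone with full domain. Then $T$ contains the graph of a nondecreasing function defined on $\mathbb R$. If $T$ has closed graph, then it contains a maximal monotone operator.*

**Proof.** Put

$$a(x)=\inf\bigcup_{y>x}T(y),\qquad b(x)=\sup\bigcup_{y<x}T(y).$$

For $u\in T(x)$ we have $u-a(x)\le\sigma_T(x)$ and $b(x)-u\le\sigma_T(x)$. So $a$ and $b$ are finite and nondecreasing, and $b-a\le2\sigma_T$. Let $c=(a+b)/2$.

If $y>x$ and $v\in T(y)$, then $a(x)\le v$ and $b(x)\le b(y)$. Hence

$$c(x)-v\le\frac{b(x)-a(x)}2\le\sigma_T(x),\qquad c(x)-v\le\frac{b(y)-v}2\le\sigma_T(y).$$

Symmetrically, $v-c(x)\le\min\{\sigma_T(x),\sigma_T(y)\}$ when $y<x$ and $v\in T(y)$. Thus $c(x)\in T^h(x)=T(x)$.

If $T$ has closed graph, then $T(x)$ contains the one-sided limits $c(x-)$ and $c(x+)$. Since $T(x)$ is convex, $T$ contains the maximal monotone operator $x\mapsto[c(x-),c(x+)]$. $\square$

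In [3, Proposition 5.1] the second conclusion is stated without a closedness assumption. The last step of that proof infers $c^h\subset T^h$ from $c\subset T$, which is not valid in general. The following example shows that the assumption cannot be omitted.

**Example 6.2.** Define

$$T(x)=\begin{cases}\{1\}&\text{if }x\ge0,\\ \{0\}&\text{if }x=-1/k\text{ for some integer }k\ge1,\\ [-1,1]&\text{otherwise.}\end{cases}$$

The values of $\sigma_T$ in the three cases are $0$, $1$ and $2$, respectively. Take $u\in T^h(x)$.

- If $x\ge0$, comparison with points of the graph having value $1$, on both sides of $x$, gives $u=1$.
- If $x=-1/k$, comparison with the value $1$ on the left and the value $-1$ on the right, at points of the third kind, gives $u=0$.
- In the remaining case, comparison with $(0,1)$ gives $u\le1$, and comparison with the value $1$ on the left gives $u\ge-1$.

So $T^h=T$, and $T$ is maximal premonotone. By Lemma 3.2, a maximal monotone operator $M\subset T$ would have full domain, and hence would contain all the pairs $(-1/k,0)$. Having closed graph, it would also contain $(0,0)$, which does not belong to $T$.

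Proposition 6.1 and Corollary 4.2 together show that, for maximal premonotone operators on $\mathbb R^n$ with full domain and closed graph, the conjecture holds if and only if $n=1$.
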